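\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\EES}{\mathrm{EES}}
\newcommand{\CFEES}{\mathrm{CF\text{-}EES}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\mfd}{\mathcal{M}}
\newcommand{\lie}{\mathfrak{g}}

\title{A Tree-Free Proof of Effective Symmetry\\ for EES Schemes on Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The commutator-free schemes $\CFEES(2,5;x)$ and $\CFEES(2,7;x)$ are explicit
integrators on homogeneous spaces. Shmelev, Thompson and Salvi showed that both
have order $2$, and that a backward step undoes a forward step up to orders $5$
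and $7$ respectively. Their proof is a computer-algebra evaluation of
Lie--Butcher series on planar trees. We give a short proof by hand, using
Taylor's formula and trigonometric identities. After a change of parameter, the
stages of a forward and a backward step form a single recurrence indexed by the
vertices of a regular polygon. This recurrence has an approximate solution in
cosine polynomials, whose periodicity brings the scheme back to its starting
point. The argument treats both families at once and does not assume the
Euclidean case. It also gives, for every $s\ge2$, an explicit $s$-stage scheme of
order $2$ with reversibility defect $\bigO(h^{2s})$.
\end{abstract}

\section{Introduction}

A one-step method $\Phi_h$ is \emph{symmetric} if $\Phi_{-h}\circ\Phi_h$ is the
identity. Such a method can rebuild a trajectory from its endpoint, so a neural
differential equation can be trained without storing the forward solve. No
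consistent explicit Runge--Kutta method is symmetric, but the \emph{Explicit and
Effectively Symmetric (EES)} schemes of Shmelev, Ebrahimi-Fard, Tapia and
Salvi~\cite{ees} come close. For their three-stage family $\EES(2,5;x)$ and
four-stage family $\EES(2,7;x)$, the round trip $\Phi_{-h}\circ\Phi_h$ differs
from the identity by $\bigO(h^6)$ and $\bigO(h^8)$.

Shmelev, Thompson and Salvi~\cite{cfees} put these schemes in Williamson's
$2N$-storage form~\cite{williamson} and lifted them to homogeneous spaces by
Bazavov's construction~\cite{lift}. Their main theorem
\cite[Theorem~3.2]{cfees} says that the lifted schemes keep both their order and
their small defect, for every admissible $x$. The proof evaluates the
Lie--Butcher character of each family symbolically, using Owren's
calculus~\cite{owren}, and checks the conditions tree by tree. In the four-stage
case it rests on a table of $197$ expressions, which is not printed.

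A second route is suggested by recent work of Bazavov~\cite{anyorder}, who
expresses the planar-tree weights of any $2N$ scheme as polynomials in its
classical weights and deduces that the lift preserves order. Since a round trip
is itself a $2N$ scheme, such a reduction also bears on reversibility. It needs
its own combinatorics of trees and shuffles, however, and it leaves the Euclidean
statement to be proved. That statement was obtained in~\cite{ees} from
computer-generated order conditions.

Our proof starts from the nodes. For $\EES(2,5;1/10)$, a round trip visits the
times
\[
0,\quad \tfrac13,\quad \tfrac56,\quad 1,\quad \tfrac23,\quad \tfrac16,\quad 0
\]
in units of $h$. These are the projections onto a line of the successive vertices
of a regular hexagon. We show that the stage values behave in the same way: up to
$\bigO(h^6)$, they sample a periodic curve at six equally spaced angles. For the
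four-stage schemes there are eight angles. Our contributions are the following.
\begin{enumerate}
\item \textbf{A common formula.} Both EES families are cases of one $2N$ scheme
with trigonometric coefficients (Proposition~\ref{prop:identify}).
\item \textbf{An elementary proof.} One induction on the degree of a cosine
polynomial (Lemma~\ref{lem:curve}) replaces all the tree conditions, and gives
\cite[Theorem~3.2]{cfees} in full (Theorem~\ref{thm:main}).
\item \textbf{Any number of stages.} The same induction gives order $2$ and
defect $\bigO(h^{2s})$ with $s$ stages, for every $s\ge2$
(Theorem~\ref{thm:all-s}).
\end{enumerate}

Section~\ref{sec:prelim} defines the schemes, Section~\ref{sec:proof} gives the
proof, and Section~\ref{sec:conclusion} discusses its scope. The substitution
that matches our coefficients to the EES tableaux is written out in
Appendix~\ref{app:coefficients}. From~\cite{ees,cfees} we use only the
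definitions of the schemes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{ODEs on homogeneous spaces.}
Let a Lie group $G$ with Lie algebra $\lie$ act on $\mfd=G/H$, and write the
action as $g\cdot y$. A smooth map $\xi\colon\mfd\to\lie$ defines the ODE
\begin{equation}\label{eq:ode}
\dot y=F(y),\qquad
F(y)=\frac{\mathrm d}{\mathrm d\varepsilon}\Big|_{\varepsilon=0}
\exp\bigl(\varepsilon\,\xi(y)\bigr)\cdot y .
\end{equation}
Error estimates on $\mfd$ are read in a chart around the initial point.

The group law enters the proof only through the smooth map $N$ defined near
$(0,0)\in\lie\times\lie$ by
\begin{equation}\label{eq:N}
\exp(a)\exp(-b)=\exp\bigl(a-b+N(a,b)\bigr),\qquad N(0,0)=0 .
\end{equation}
Since $N(a,0)=N(0,b)=0$, its Taylor series has no constant or linear term.
Inverting both sides of~\eqref{eq:N} gives $N(b,a)=-N(a,b)$.

\paragraph{$2N$ schemes and their lift.}
Given coefficients $(A_l,B_l)_{l=1}^s$ with $A_1=0$, the commutator-free $2N$
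scheme~\cite{lift} starts from $Y_0=y$, $\delta_0=0$, computes
\begin{equation}\label{eq:2n}
\delta_{j+1}=A_{j+1}\delta_j+h\,\xi(Y_j),\qquad
Y_{j+1}=\exp(B_{j+1}\delta_{j+1})\cdot Y_j,
\end{equation}
and returns $\Phi_h(y)=Y_s$. When $\mathbb R^d$ acts on itself by translation,
this is an explicit Runge--Kutta method. Writing its weights as $b_l=a_{s+1,l}$
and unrolling~\eqref{eq:2n}, we find its tableau:
\begin{equation}\label{eq:unroll}
a_{l+1,l}=B_l,\qquad a_{il}=B_l+A_{l+1}\,a_{i,l+1}\quad(i>l+1).
\end{equation}
If no $B_l$ vanishes, the tableau in turn determines the coefficients:
\begin{equation}\label{eq:AB}
B_l=a_{l+1,l},\qquad A_1=0,\qquad
A_l=\frac{a_{l+1,l-1}-a_{l,l-1}}{a_{l+1,l}}\quad(2\le l\le s).
\end{equation}

\paragraph{The EES and CF-EES families.}
Table~\ref{tab:ees} gives the tableaux of \cite[Section~8]{ees}. We have
cancelled common factors, and we record $a_{31}$ and $a_{41}$ through the nodes
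$c_i=\sum_l a_{il}$. The four-stage family has two branches, for which we write
\[
\rho=\pm\sqrt2,\qquad \mu=2-\rho,\qquad Q=(2x+\rho-1)(1-2x).
\]
A real $x$ is \emph{admissible} if no denominator in the relevant column of the
table vanishes. The schemes $\CFEES(2,5;x)$ and $\CFEES(2,7;x)$ are
\eqref{eq:2n} with the coefficients~\eqref{eq:AB}; see
\cite[Appendix~D]{cfees}. The entries $a_{l+1,l}$ are nonzero at admissible $x$,
so these coefficients are continuous on the admissible set.

\begin{table}[ht]
\centering
\caption{The two EES families.}\label{tab:ees}
\smallskip
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lcc}
\toprule
 & $\EES(2,5;x)$ & $\EES(2,7;x)$\\
\midrule
$b$ & $\bigl(x,\ \tfrac12,\ \tfrac12-x\bigr)$
 & $\bigl(x,\ \tfrac{\mu}{2}(1+\rho x),\ (\rho-1)(1-x),\ \tfrac{\mu}{2}-x\bigr)$\\
$a_{21},\ a_{32}$ & $\dfrac{1+2x}{4(1-x)},\quad \dfrac{1-x}{1-4x^2}$
 & $\dfrac{\rho(2x+\rho-1)}{4(1-x)},\quad \dfrac{\mu(1+\rho x)}{2Q}$\\
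$a_{42},\ a_{43}$ & &
 $\dfrac{\mu x(x-1)(4x-\mu)}{Q(\mu-2x)},\quad
  \dfrac{\mu(1-x)(1-2x)}{(2x+\rho)(\mu-2x)}$\\
Nodes & $c_3=\dfrac{3}{4(1-x)}$
 & $c_3=\dfrac{1+\rho x}{2(1-x)},\quad c_4=\dfrac{2+\rho}{4(1-x)}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related techniques.}
Several of the devices used below come from earlier work. Dividing each stage
increment by the spacing of the nodes is the normalisation behind Bazavov's
$d$-form of a $2N$ scheme~\cite{dform}. Fitting a smooth expansion in $h$ to a
numerical recurrence is the method of Gragg's analysis of the midpoint
rule~\cite{gragg}. Our operator $D$ is the numerator of the Askey--Wilson divided
difference~\cite{aw}. The passage from order $1$ to order $2$ is the standard
argument that symmetric methods have even order \cite[Section~II.3]{hlw}. All
that we need from these is proved here. Approximate symmetry has also been
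studied for composition methods, under the name
\emph{pseudo-symmetry}~\cite{pseudo}.

\section{Effective Symmetry from Periodicity}\label{sec:proof}

We first prove the result for a family with trigonometric coefficients, and then
specialise to CF-EES.

\paragraph{A trigonometric $2N$ family.}
Fix $s\ge2$, an integer $r$ coprime to $2s$, and an angle
$\varphi\notin\frac{\pi}{2s}\mathbb Z$. Put
\[
\omega=\frac{r\pi}{2s},\qquad t_j=\varphi+2j\omega\quad(j\in\mathbb Z).
\]
Then $\sin k\omega\ne0$ for $0<k<2s$, and neither $\sin(\varphi+k\omega)$ nor
$\cos(\varphi+k\omega)$ vanishes for any integer $k$. In particular $\sin t_j$
and $\sin(t_j+\varphi)=\sin 2(\varphi+j\omega)$ are nonzero, so we may define
\begin{equation}\label{eq:trig}
A_{j+1}=-\frac{\sin(t_j-\varphi)\,\sin t_{j-1}}{\sin(t_{j-1}+\varphi)\,\sin t_j},
\qquad
B_{j+1}=\frac{2\sin\omega\,\sin t_j\,\sin(t_j+\omega)}{\sin(t_j+\varphi)} .
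\end{equation}
Note that $A_1=0$. Let $\Phi_h$ be the scheme with coefficients
$(A_l,B_l)_{l=1}^s$.

\paragraph{The round trip as one recurrence.}
Formula~\eqref{eq:trig} makes sense for every $j$, so we can let~\eqref{eq:2n}
run for $2s$ stages. Since $t_{j+s}=t_j+r\pi$ with $r$ odd, we have
$A_{l+s}=A_l$ and $B_{l+s}=-B_l$. Thus $A_{s+1}=0$, and the scheme restarts from
$Y_s$ with every $B_l$ negated. This has the same effect on the stage values as
negating $h$. Hence
\begin{equation}\label{eq:roundtrip}
Y_s=\Phi_h(y),\qquad Y_{2s}=\Phi_{-h}\bigl(\Phi_h(y)\bigr).
\end{equation}
Now put $v_{j+1}=2\sin\omega\,\sin t_j\,\delta_{j+1}/\sin(t_j+\varphi)$, and
multiply the first equation of~\eqref{eq:2n} by $2\sin\omega\sin t_j$. The
recurrence becomes
\begin{equation}\label{eq:discrete}
\begin{aligned}
\sin(t_j+\varphi)\,v_{j+1}+\sin(t_j-\varphi)\,v_j
  &=2h\sin\omega\,\sin t_j\;\xi(Y_j),\\
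Y_{j+1}&=\exp\bigl(\sin(t_j+\omega)\,v_{j+1}\bigr)\cdot Y_j .
\end{aligned}
\end{equation}

\paragraph{A periodic solution.}
We look for a solution of the form $Y_j=\exp(z(t_j))\cdot y$,
$v_j=w(t_j-\omega)$, where $z$ and $w$ are $\lie$-valued functions of a
continuous angle $t$. Define
\[
Tw(t)=\sin(t+\varphi)\,w(t+\omega)+\sin(t-\varphi)\,w(t-\omega),\qquad
Dz(t)=z(t+\omega)-z(t-\omega).
\]
The equations to be solved are
\begin{align}
Tw(t)&=2h\sin\omega\,\sin t\;\xi\bigl(\exp(z(t))\cdot y\bigr),\label{eq:w}\\
Dz(t)&=\sin t\;w(t)-N\bigl(z(t+\omega),z(t-\omega)\bigr).\label{eq:z}
\end{align}
Indeed, \eqref{eq:w} at $t=t_j$ is the first line of~\eqref{eq:discrete}, and
by~\eqref{eq:N}, equation~\eqref{eq:z} at $t=t_j+\omega$ implies the second.

Let $\mathcal C_k$ and $\mathcal S_k$ be the spaces of even and of odd
$\lie$-valued trigonometric polynomials of degree at most $k$. Their elements are
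the combinations of $1,\cos t,\dots,\cos kt$ and of $\sin t,\dots,\sin kt$,
respectively.

\begin{lemma}\label{lem:curve}
For each $y\in\mfd$ there are $z_k\in\mathcal C_k$ and $w_k\in\mathcal C_{k-1}$,
with $z_k(\varphi)=0$, such that
\[
z=\sum_{k=1}^{2s-1}h^kz_k,\qquad w=\sum_{k=1}^{2s-1}h^kw_k
\]
satisfy \eqref{eq:w} and \eqref{eq:z} up to $\bigO(h^{2s})$.
\end{lemma}

\begin{proof}
The addition formulae give
\begin{equation}\label{eq:TD}
\begin{aligned}
T\cos kt&=\cos(\varphi+k\omega)\sin(k+1)t-\cos(\varphi-k\omega)\sin(k-1)t,\\
D\cos kt&=-2\sin k\omega\,\sin kt .
\end{aligned}
\end{equation}
In particular $T1=2\cos\varphi\,\sin t$. So
$T\colon\mathcal C_{k-1}\to\mathcal S_k$ is triangular with nonzero diagonal, and
hence onto. The map $D\colon\mathcal C_k\to\mathcal S_k$ annihilates constants,
and is onto as long as $k<2s$.

We also need a bound on degrees. Let $f$ be a smooth map between vector spaces,
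defined near $0$, and let $u=\sum_{i\ge1}h^iu_i(t)$ be a finite sum in which
$u_i$ is a trigonometric polynomial of degree at most $i$. By Taylor's formula,
the coefficient of $h^k$ in $f(u)$ is a sum of terms
\[
\tfrac1{n!}\,f^{(n)}(0)(u_{i_1},\dots,u_{i_n}),\qquad i_1+\dots+i_n=k .
\]
It is therefore a trigonometric polynomial of degree at most $k$.

Let $1\le k<2s$, and suppose that $z_i$ and $w_i$ have been chosen for $i<k$. We
match the coefficients of $h^k$.

On the right of~\eqref{eq:w}, this coefficient involves only
$z_1,\dots,z_{k-1}$, because of the factor $h$. These functions are even, so the
coefficient is $\sin t$ times an element of $\mathcal C_{k-1}$. It thus lies in
$\mathcal S_k$, and equals $Tw_k$ for some $w_k\in\mathcal C_{k-1}$.

On the right of~\eqref{eq:z}, the first term contributes
$\sin t\,w_k\in\mathcal S_k$. The contribution of $N$ involves only
$z_1,\dots,z_{k-1}$, because $N$ has no linear term, and it has degree at most
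$k$. It is odd, because $t\mapsto-t$ exchanges $z_i(t+\omega)$ with
$z_i(t-\omega)$ and $N$ is antisymmetric. So the whole coefficient lies in
$\mathcal S_k$, and equals $Dz_k$ for some $z_k\in\mathcal C_k$. Subtracting a
constant makes $z_k(\varphi)=0$.
\end{proof}

\paragraph{Order and reversibility.}
It remains to follow the curve $z$ around the circle.

\begin{theorem}\label{thm:all-s}
The $s$-stage scheme~\eqref{eq:trig}, applied to~\eqref{eq:ode}, has order $2$
and satisfies $\Phi_{-h}(\Phi_h(y))=y+\bigO(h^{2s})$.
\end{theorem}

\begin{proof}
Equations~\eqref{eq:discrete} give $(Y_{j+1},v_{j+1})$ as a smooth, hence locally
Lipschitz, function of $(Y_j,v_j,h)$. By Lemma~\ref{lem:curve}, the pairs
$\bigl(\exp(z(t_j))\cdot y,\ w(t_j-\omega)\bigr)$ obey the same recurrence up to
$\bigO(h^{2s})$. Both sequences start at the point $y$, since $z(t_0)=0$, and
the value of $v_0$ is irrelevant, since $\sin(t_0-\varphi)=0$. Induction on $j$
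therefore gives
\begin{equation}\label{eq:shadow}
Y_j=\exp\bigl(z(t_j)\bigr)\cdot y+\bigO(h^{2s}),\qquad 0\le j\le 2s .
\end{equation}
But $t_{2s}=\varphi+2r\pi$, so $z(t_{2s})=z(\varphi)=0$.
By~\eqref{eq:roundtrip}, this proves the estimate for the round trip.

For the order, the case $k=1$ of the induction in Lemma~\ref{lem:curve} gives
\begin{equation}\label{eq:nodes}
w_1=\frac{\sin\omega}{\cos\varphi}\,\xi(y),\qquad z_1(t)=c(t)\,\xi(y),\qquad
c(t):=\frac12\Bigl(1-\frac{\cos t}{\cos\varphi}\Bigr).
\end{equation}
Since $c(t_s)=1$, equation~\eqref{eq:shadow} shows that in a chart
$\Phi_h(y)=y+hF(y)+h^2E(y)+\bigO(h^3)$ for some smooth $E$. Then
\[
\Phi_{-h}\bigl(\Phi_h(y)\bigr)=y+h^2\bigl(2E(y)-F'(y)F(y)\bigr)+\bigO(h^3).
\]
The $h^2$ term vanishes by the first part. So $E=\frac12F'F$, which is the $h^2$
coefficient of the exact flow.
\end{proof}

\paragraph{The CF-EES families.}
The EES parameter $x$ is the first Runge--Kutta weight, and the angle $\varphi$
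is a reparametrisation of it. The following is checked by direct substitution in
Appendix~\ref{app:coefficients}.

\begin{proposition}\label{prop:identify}
Let $x=\sin\omega\,\sin\varphi/\cos(\varphi-\omega)$. The scheme~\eqref{eq:trig}
is $\CFEES(2,5;x)$ when $(s,\omega)=(3,\pi/6)$. It is $\CFEES(2,7;x)$ with
$\rho=\sqrt2$ when $(s,\omega)=(4,\pi/8)$, and with $\rho=-\sqrt2$ when
$(s,\omega)=(4,5\pi/8)$.
\end{proposition}

\begin{theorem}[{\cite[Theorem~3.2]{cfees}}]\label{thm:main}
Let $\mfd=G/H$ be any homogeneous space and let $x$ be admissible. Applied
to~\eqref{eq:ode}, the scheme $\CFEES(2,5;x)$ and both branches of
$\CFEES(2,7;x)$ have order $2$, and
\[
\Phi_{-h}\bigl(\Phi_h(y)\bigr)=
\begin{cases}
y+\bigO(h^6)&\text{for }\CFEES(2,5;x),\\
y+\bigO(h^8)&\text{for }\CFEES(2,7;x).
\end{cases}
\]
\end{theorem}

\begin{proof}
The relation between $x$ and $\varphi$ can be written
$\tan\omega\tan\varphi=x/(1-x)$. So all but finitely many $x$ come from an angle
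$\varphi\notin\frac{\pi}{2s}\mathbb Z$, and for these $x$ the claim follows from
Theorem~\ref{thm:all-s} and Proposition~\ref{prop:identify}. The claim prescribes
finitely many Taylor coefficients at $h=0$ of $\Phi_h(y)$ and
$\Phi_{-h}(\Phi_h(y))$. As~\eqref{eq:2n} is smooth in $(A,B,h,y)$, these
coefficients are continuous in $x$ on the admissible set. The claim therefore
extends to the remaining admissible $x$.
\end{proof}

\begin{remark}
The exponents are sharp. On $\dot y=y$, a consistent explicit $s$-stage
Runge--Kutta method multiplies $y$ by a nonconstant polynomial $R(h)$ of degree at
most $s$. Then $R(h)R(-h)-1$ is a nonzero polynomial of degree at most $2s$, so
it is not $\bigO(h^{2s+1})$. Thus no such method has a defect of higher order
than~\eqref{eq:trig}.
\end{remark}

\section{Conclusions, limitations and future work}\label{sec:conclusion}

The stages of a CF-EES round trip lie, to high order, on a closed curve whose
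$h^k$ term is a cosine polynomial of degree at most $k$. The curve can be built
until the difference operator $D$ annihilates $\cos kt$. This first happens at
$k=2s$, which accounts for the exponents $6$ and $8$. Non-commutativity adds only
the term $N$ in~\eqref{eq:z}, and the antisymmetry of $N$ is enough to handle it.

\paragraph{Limitations.}
The proof is local and assumes a smooth generator. It gives no control of the
error constants as $s$ grows. We have not revisited the rough-path convergence
results or the experiments of~\cite{cfees}.

\paragraph{Future directions.}
We are not aware of the schemes~\eqref{eq:trig} having been studied for $s\ge5$,
and the best choice of $\varphi$ for them remains to be found. It would also be
useful to know whether a similar periodic structure can produce EES schemes of
classical order higher than two.

\appendix

\section{Matching the EES Tableaux}\label{app:coefficients}

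We prove Proposition~\ref{prop:identify}. No $B_l$ in~\eqref{eq:trig} vanishes,
so by~\eqref{eq:AB} it suffices to show that the tableau~\eqref{eq:unroll} of
this scheme is the one in Table~\ref{tab:ees}. In particular, we do not assume
that the EES tableaux have a $2N$ form.

\paragraph{General formulae.}
Since $1-x=\cos\omega\cos\varphi/\cos(\varphi-\omega)$, the nonzero numbers
\[
\ell_k:=\frac{\sin\omega\,\sin(\varphi+k\omega)}{\cos(\varphi-\omega)}
=x\cos k\omega+(1-x)\tan\omega\,\sin k\omega
\]
are affine in $x$. In all three cases $s\omega\equiv\pi/2\pmod{2\pi}$, so
$\cos(\varphi+k\omega)=\pm\sin(\varphi+(k\pm s)\omega)$. We claim that, for
$0\le j<s$,
\begin{equation}\label{eq:ell}
B_{j+1}=\sin\omega\,\frac{\ell_{2j}\,\ell_{2j+1}}{\ell_j\,\ell_{j+s}},\qquad
c_{j+1}=\frac12\Bigl(1+\frac{\ell_{2j-s}}{\ell_s}\Bigr),\qquad
b_{j+1}=\ell_{2j}.
\end{equation}
The first formula is~\eqref{eq:trig} with
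$\sin(t_j+\varphi)=2\sin(\varphi+j\omega)\cos(\varphi+j\omega)$. The second says
that $c_{j+1}=c(t_j)$, which follows from \eqref{eq:shadow} and~\eqref{eq:nodes}.
For the third, by~\eqref{eq:unroll} and $A_{s+1}=0$, the weights are determined
by $b_j=B_j+A_{j+1}b_{j+1}$ for $j=s,\dots,1$. When we insert
$b_{j+1}=\ell_{2j}$ and clear denominators, this relation becomes the
sum-to-product identity
\[
\sin(t_{j-1}+\varphi)+\sin(t_j-\varphi)
=2\sin(t_{j-1}+\omega)\cos(\varphi-\omega).
\]

\paragraph{Three stages.}
For $\omega=\pi/6$,
\[
(\ell_0,\dots,\ell_4)=
\Bigl(x,\ \frac{1+2x}{2\sqrt3},\ \frac12,\ \frac{1-x}{\sqrt3},\ \frac{1-2x}{2}\Bigr).
\]
By~\eqref{eq:ell} we have $b=(x,\frac12,\frac12-x)$ and
\[
a_{21}=\frac{\ell_1}{2\ell_3}=\frac{1+2x}{4(1-x)},\qquad
a_{32}=\frac{\ell_2\ell_3}{2\ell_1\ell_4}=\frac{1-x}{1-4x^2},\qquad
c_3=\frac{\ell_3+\ell_1}{2\ell_3}=\frac{3}{4(1-x)} .
\]
This is $\EES(2,5;x)$.

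\paragraph{Four stages.}
On both branches $\cos2\omega=\sin2\omega=1/\rho$, $\tan\omega=\rho-1$ and
$4\sin^2\omega=\mu=\rho(\rho-1)$. Hence
\begin{gather*}
\ell_0=x,\qquad
\ell_2=\tfrac{\mu}{2}(1+\rho x)=\tfrac{\rho-1}{2}(2x+\rho),\qquad
\ell_4=(\rho-1)(1-x),\qquad
\ell_6=\tfrac{\mu}{2}-x,\\
\ell_1=(2x+\rho-1)\sin\omega,\qquad \ell_3=\sin\omega,\qquad
\ell_5=(1-2x)\sin\omega .
\end{gather*}
The first line gives the weights in Table~\ref{tab:ees}, and~\eqref{eq:ell} also
gives
\begin{gather*}
a_{21}=\sin\omega\,\frac{\ell_1}{\ell_4}=\frac{\rho(2x+\rho-1)}{4(1-x)},\qquad
a_{32}=\sin\omega\,\frac{\ell_2\ell_3}{\ell_1\ell_5}=\frac{\mu(1+\rho x)}{2Q},\\
a_{43}=\sin\omega\,\frac{\ell_4\ell_5}{\ell_2\ell_6}
      =\frac{\mu(1-x)(1-2x)}{(2x+\rho)(\mu-2x)},\\
c_3=\frac{\ell_4+\ell_0}{2\ell_4}=\frac{1+\rho x}{2(1-x)},\qquad
c_4=\frac{\ell_4+\ell_2}{2\ell_4}=\frac{2+\rho}{4(1-x)} .
\end{gather*}
Only $a_{42}$ is left. By~\eqref{eq:unroll}, $a_{42}=a_{32}+A_3a_{43}$ and
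$A_3=(b_2-a_{32})/b_3$. Using
\[
a_{32}=\frac{b_2}{Q},\qquad
\frac{b_2\,a_{43}}{b_3}=\frac{\mu(1-2x)}{2(\mu-2x)},\qquad
Q-1=-4x^2+2\mu x-\mu,
\]
we obtain
\[
a_{42}=\mu\,\frac{(1+\rho x)(\mu-2x)+(Q-1)(1-2x)}{2Q(\mu-2x)}
=\frac{\mu x(x-1)(4x-\mu)}{Q(\mu-2x)} .
\]
This is $\EES(2,7;x)$, and Proposition~\ref{prop:identify} is proved. \qed

\end{document}
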